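# THE EXACT ORDER OF SAMPLE PATH OPTIMALITY FOR MARKOV CONTROL PROCESSES WITH AN IMITATION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over $n$ periods, a sample path average optimal policy cannot be beaten by more than $o(n)$. We find the true size of this term when the competing policies face the same disturbances. The model is compact and weakly continuous, with bounded lower semicontinuous cost, and a controller can imitate any other at a bounded expected extra cost. No recurrence condition is imposed. Two cases are possible. In the first, the largest lead ever obtained over a certain optimal stationary policy has an exponential tail, uniformly in the competitor. In the second, every policy can be almost surely overtaken by any prescribed margin, and an iterated logarithm law holds. For a function $g$ computed from the model, no competitor leads the stationary policy by more than $(1+o(1))g(n)$, while one privately randomized competitor leads every policy by $(1/2-o(1))g(n)$ infinitely often. Both constants are sharp. The results extend to lost-sales inventory systems with strictly unbounded cost. There, under nondegeneracy conditions, base-stock models fall in the first case and $(s,S)$ models in the second, with $g(n)$ of order $n^{1/3}(\log\log n)^{2/3}$.

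*Mathematics Subject Classification*: 93E20, 90C40, 60F15, 90B05.

*Key words and phrases*: Markov control processes, sample path optimality, almost sure overtaking, law of the iterated logarithm, inventory systems.

## 1. Introduction

Sample path criteria matter because a controlled system is run only once. Vega-Amaya (1999) proved that, in a weakly continuous model with strictly unbounded cost, the pathwise average cost of every policy is almost surely at least the minimum expected average cost $j^*$. Under a Harris recurrence condition this bound is attained [see also Lasserre (1999) and Yu (2020)]. So a manager who uses an optimal policy is never more than $o(n)$ behind a rival facing the same demands. This leaves three questions. How far ahead can the rival get? Can the rival stay ahead forever? Would another policy give better protection?

The fluctuations of the total cost of one policy are typically of order $\sqrt n$. They have been studied by martingale methods since Mandl (1974), and Sayedana *et al.* (2024) deduce square-root bounds for the difference between optimal stationary policies in finite models. On a common path, however, most of these fluctuations cancel. Conditions under which a mean-optimal policy is asymptotically optimal against arbitrary competitors, almost surely or in probability, were given by Asriev and Rotar (1990) and Belkina and Rotar (2005). Finer results are available for the linear regulator, where the competitor's lead is at most logarithmic [Presman (1997), Belkina *et al.* (2003)]. We know of no determination of the order of the lead for general nonlinear systems, and of no matching lower bound valid for all policies.

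We answer the three questions for compact, weakly continuous models with bounded cost in which one controller can imitate another at a bounded expected extra cost. The answers depend on a single convex function $\psi$, which measures how cheaply two controllers can make their costs fluctuate against each other.

- If $\psi$ vanishes near zero, all leads over a suitable optimal stationary policy are bounded, with a uniform exponential tail [Theorem 3.4(a)].
- Otherwise, every policy is overtaken, with probability one and by any prescribed margin, by a competitor who observes it [Theorem 3.4(b)].
- In this second case the lead obeys an iterated logarithm law, and no policy improves on the guarantee of the stationary one by more than a factor of two [Theorem 3.3].

The same function gives the advantage of the best of $N$ policies chosen in hindsight [Theorem 3.5]. A truncation argument carries these results over to inventory systems with strictly unbounded cost. We find in particular that a nondegenerate optimal $(s,S)$ policy is beaten on its own demand path by the exact order $n^{1/3}(\log\log n)^{2/3}$.

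Several ingredients have precedents. The decomposition (6) below is Mandl's, and we use exponential supermartingales as in Freedman (1975). Balancing variance against excess cost is familiar in statistics, where it also produces cube roots [Kim and Pollard (1990), Massart and Nédélec (2006)]. Theorem 3.4(a) parallels the competitive optimality of logarithmic investment [Bell and Cover (1980)]. The tracking of simulated trajectories is used in online control [Xu (2026)].

Section 2 describes the model, Section 3 states the main results, and Section 4 treats the examples. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

Throughout, "measurable" means Borel measurable. The letter $B$ denotes a finite positive constant that depends only on the model and on the objects $R$ and $h$ fixed in Section 2. Its value may change from line to line. We write $u\asymp v$ if $B^{-1}v\le u\le Bv$.

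## 2. The Markov model

Let the state, control and disturbance spaces $\mathbf X$, $\mathbf A$, $\mathbf W$ be Borel spaces. Let $A(x)\neq\emptyset$ be the set of controls admissible at $x$, and put $\mathbf K:=\{(x,a):a\in A(x)\}$. The system evolves according to

$$x_{t+1}=F(x_t,a_t,w_t),\qquad t=0,1,\ldots, \tag{1}$$

where the $w_t$ are i.i.d. with law $G$. The cost of period $t$ is $c(x_t,a_t,w_t)$, and both $F$ and $c$ are measurable. For $z\in\mathbf K$ write

$$C(z):=\int c(z,w)\,G(dw),\qquad Qu(z):=\int u(F(z,w))\,G(dw).$$

A *seed* is a random element $U$ of a Borel space, independent of $\{w_t\}$. Put $\mathcal F_t:=\sigma(U,w_0,\ldots,w_{t-1})$. A *trajectory* is an adapted $\mathbf K$-valued process $z=\{z_t\}=\{(x_t,a_t)\}$ satisfying (1). Its initial state may be random.

We fix a state $\bar x$ and identify a *policy* with a trajectory starting at $\bar x$. This covers all history-dependent randomized policies. A policy is *nonrandomized* if it does not depend on $U$. Trajectories that are compared are always driven by the same disturbances, and $U$ then collects all their seeds.

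We shall often use the following *restart principle*. Let $\nu$ be a finite stopping time, and condition on an event of $\mathcal F_\nu$ of positive probability. Then $\{z_{\nu+t}\}$ is a trajectory for the disturbances $\{w_{\nu+t}\}$, with the past as its seed. Hence an inequality between expectations that holds for all trajectories also holds conditionally on $\mathcal F_\nu$.

**Assumption 2.1.** (a) $\mathbf K$ is compact, $c$ is nonnegative and bounded, $C$ is lower semicontinuous, and $Qu$ is continuous for every continuous $u$.

(b) (*Imitation*) There are a constant $R>0$ and a measurable map $\iota:\mathbf X\times\mathbf K\to\mathbf A$, with $\iota(x,z)\in A(x)$, having the following property. If $z$ is a trajectory and $\hat z$ is a trajectory with arbitrary initial state and controls $\hat a_t=\iota(\hat x_t,z_t)$, then

$$E\sum_{t=0}^\infty\big[c(\hat z_t,w_t)-c(z_t,w_t)\big]^+\le R. \tag{2}$$

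In this situation we say that $\hat z$ *follows* $z$, and we call the sum in (2) the *imitation loss*.

**Remark 2.2.** Given (a), part (b) holds in each of the following cases.

(i) $F(\cdot,\cdot,w)$ is constant for all $w$ in a set of positive probability. The follower uses any admissible rule until the two states agree, and copies the controls from then on.

(ii) $A(x)=\mathbf A$, the function $c$ is uniformly Lipschitz in $x$, and $E\,d(F(x,a,w_0),F(x',a,w_0))\le\theta\, d(x,x')$ for some $\theta<1$. The follower copies the controls. In this case no policy need induce an irreducible chain.

*Assumption 2.1 is in force in Sections 2, 3, 5 and 6.* Let

$$J_n(z):=\sum_{t=0}^{n-1}c(z_t,w_t), \tag{3}$$

and let $j^*$ be the minimum expected average cost.

**Lemma 2.3.** *There is a measurable function $h:\mathbf X\to[0,R]$ such that*

$$\Phi(x,a):=C(x,a)+Qh(x,a)-h(x)-j^*\ge0\qquad\text{on }\mathbf K. \tag{4}$$

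*There is also a deterministic stationary policy $f$ such that, for every initial state and every $n$,*

$$EJ_n(f)\le nj^*+R. \tag{5}$$

*Proof.* Let $v_\alpha$ be the optimal $\alpha$-discounted cost, $m_\alpha:=\inf v_\alpha$ and $h_\alpha:=v_\alpha-m_\alpha$. By (2), $0\le h_\alpha\le R$. Moreover, $(1-\alpha)m_\alpha\to j^*$ as $\alpha\uparrow1$ [Vega-Amaya (1999), Theorem 3.6(a)]. The discounted optimality equation gives $(1-\alpha)m_\alpha+h_\alpha\le C+Qh_\alpha$. By Fatou's Lemma, the upper limit $h$ of $h_\alpha$ along a sequence $\alpha\uparrow1$ satisfies (4).

Under Assumption 2.1(a), with the $h_\alpha$ bounded, Feinberg *et al.* (2012) show that $u(x):=\liminf_{\alpha\uparrow1,\,y\to x}h_\alpha(y)$ satisfies $C(x,f(x))+Qu(x,f(x))\le j^*+u(x)$ for some stationary $f$. Iterating gives (5). ■

We fix *any* $R$, $h$ and $f$ with these properties; in particular, $R$ may be enlarged. Define

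$$\xi(z,w):=c(z,w)+h(F(z,w))-C(z)-Qh(z),$$

$$L_n(z):=\sum_{t<n}\Phi(z_t),\qquad M_n(z):=\sum_{t<n}\xi(z_t,w_t).$$

Then $L_n(z)$ is nondecreasing, $M_n(z)$ is a martingale with bounded increments, and

$$J_n(z)=nj^*+h(x_0)-h(x_n)+L_n(z)+M_n(z). \tag{6}$$

## 3. Leads on a common sample path

The *lead* of a policy $\delta$ over a policy $\pi$ is

$$D_n(\pi,\delta):=J_n(\pi)-J_n(\delta).$$

**Definition 3.1.** A policy $\pi$ is *good* if $\sup_n[EJ_n(\pi)-nj^*]<\infty$ or, equivalently, if $EL_\infty(\pi)<\infty$.

The policy $f$ is good, and $EL_\infty(f)\le2R$ from every initial state.

For two trajectories $z,z'$, the martingale $W_n:=M_n(z)-M_n(z')$ has predictable variation

$$V_n:=\sum_{t<n}\sigma^2(z_t,z'_t),\qquad\text{where}\quad\sigma^2(z,z'):=\int[\xi(z,w)-\xi(z',w)]^2\,G(dw).$$

By (6), a large lead over a good policy requires a large $V_n$. Variance is paid for through $L_n$, and the next definition records its price.

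**Definition 3.2.** (a) A *duel* consists of two trajectories $z,z'$, with arbitrary initial states, and a bounded stopping time $\tau\ge1$. For a duel we write $W:=W_\tau$, $V:=V_\tau$ and $L:=L_\tau(z)+L_\tau(z')$.

(b) For $\beta\ge0$, let $\psi(\beta)$ be the least nonnegative number such that

$$E[\beta V-L-\psi(\beta)\tau]\le4R\qquad\text{for every duel.} \tag{7}$$

(c) The model is *rigid* if $\psi(\beta)=0$ for some $\beta>0$.

Thus $\psi(\beta)$ is the positive part of the supremum of $(E[\beta V-L]-4R)/E\tau$ over all duels. It is convex, continuous and nondecreasing, and $\psi(\beta)\le B\beta$. Put

$$g(n):=\inf_{0<\beta\le1/16}\Big[n\psi(\beta)+\frac{\log\log(1/\beta)}{2\beta}\Big]. \tag{8}$$

We always have $g(n)=O(\sqrt{n\log\log n})$. Also $g(n)\ge\min\{n\psi(\beta),1/(2\beta)\}$ for every $\beta>0$, so $g(n)\to\infty$ unless the model is rigid.

The following is the main result.

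**Theorem 3.3.** *Suppose that the model is not rigid.*

(a) *For every good policy $\pi$ and every policy $\delta$,*

$$\limsup_{n\to\infty}\frac{D_n(\pi,\delta)}{g(n)}\le1\qquad\text{almost surely.}$$

(b) *There is a policy $\delta^\circ$ such that, for every policy $\pi$ whose seed is independent of that of $\delta^\circ$,*

$$\limsup_{n\to\infty}\frac{D_n(\pi,\delta^\circ)}{g(n)}\ge\frac12\qquad\text{almost surely.}$$

(c) *Suppose also that any two trajectories $z,z'$ generated by $f$ satisfy*

$$E\sum_{t=0}^\infty|c(z_t,w_t)-c(z'_t,w_t)|\le R. \tag{9}$$

*Define $\psi_f$ and $g_f$ by* (7) *and* (8)*, allowing only duels whose first trajectory is generated by $f$. Then $\limsup_nD_n(f,\delta)/g_f(n)\le1$ almost surely for every $\delta$, and equality holds for some nonrandomized $\delta$.*

Example C shows that the constants in (a) and (b) cannot be improved. The next theorem decides when policies can be overtaken by arbitrary margins.

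**Theorem 3.4.** (a) *If the model is rigid, then for every policy $\delta$ and every $\ell\ge0$,*

$$P\big[\sup_nD_n(f,\delta)\ge\ell\big]\le Be^{-\ell/B}.$$

(b) *If the model is not rigid, then for every policy $\pi$ and every $\ell\ge0$ there is a policy $\delta$, which observes the states and controls of $\pi$, such that*

$$P\big[D_n(\pi,\delta)\ge\ell\text{ for all sufficiently large }n\big]=1.$$

*If $\pi$ is nonrandomized, $\delta$ can be taken nonrandomized.*

Part (b) is compatible with optimality in expectation because $\delta$ may fall arbitrarily far behind before it takes the lead.

The function $\psi$ has a further meaning, which does not involve $h$ or $R$. For $N\ge2$ put

$$\Gamma(n,N):=nj^*-\inf_{\delta_1,\ldots,\delta_N}E\min_{i\le N}J_n(\delta_i),\qquad g(n,N):=\inf_{0<\beta\le1}\Big[n\psi(\beta)+\frac{\log N}{\beta}\Big].$$

The quantity $\Gamma(n,N)$ is the largest expected amount by which the best of $N$ policies, selected after the event, appears to beat the optimal cost.

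**Theorem 3.5.** *For all $n\ge1$ and $N\ge2$,*

$$B^{-1}g(n,N)-B\log N\le\Gamma(n,N)\le Bg(n,N).$$

*In particular, the model is rigid if and only if $\sup_n\Gamma(n,2)<\infty$.*

So a model is rigid exactly when one bit of advance information about the disturbances has bounded value.

**Remark 3.6.** We do not identify, for a given model, the best constant between $1/2$ and $1$ that some policy can guarantee. Unbounded costs are covered only through pathwise truncation, as in Lemma 4.2. In particular, the linear regulator is not covered.

## 4. Examples

Consider the lost-sales inventory system studied by Vega-Amaya (1999):

$$x_{t+1}=(y_t-w_t)^+,\qquad y_t:=x_t+a_t,\qquad x_t,a_t\in[0,\infty).$$

The demands $w_t$ are nonnegative, and the cost of a period is

$$c(x,a)=H(x+a)+ba+\kappa\,\mathbf I\{a>0\},\qquad b,\kappa\ge0.$$

**Assumption 4.1.** (a) $H$ is nonnegative, continuous and convex, and $H(y)\to\infty$ as $y\to\infty$.

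(b) $P[w_0\ge y]>0$ for every $y$.

This cost is strictly unbounded. Fix $\bar y>\bar x$ with $H(\bar y)\ge H(0)$, and also larger than the optimal levels $y^*$ and $S$ defined below. Put $p:=P[w_0\ge\bar y]$. The *truncated model* is obtained by requiring $x+a\le\bar y$.

**Lemma 4.2.** *Under Assumption* 4.1*, the truncated model satisfies Assumption* 2.1*. For every policy $\delta$ of the original model there is a policy $\delta'$ of the truncated model, with the same seed, such that $J_n(\delta')\le J_n(\delta)$ for every $n$ on every path.*

*Proof.* Assumption 2.1(a) is clear. A demand of at least $\bar y$ empties every inventory, so Remark 2.2(i) applies.

Let $\delta'$ order up to $y'_t:=y_t$ when $y_t\le\bar y$, and order nothing otherwise. By induction, $x'_t\le x_t$ and $y'_t\le\min(y_t,\bar y)$, so $\delta'$ is admissible. We compare the three cost terms.

By convexity, $H(y)\ge\max_{[0,\bar y]}H$ for $y\ge\bar y$. Hence $H(y'_t)\le H(y_t)$.

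The total quantity ordered is $\sum_{t<n}a_t=y_{n-1}-\bar x+\sum_{t<n-1}\min(y_t,w_t)$. This is nondecreasing in the levels $y_t$.

Finally, the two policies place the same orders except during a maximal run of periods with $y_t>\bar y$ and in the period just after it. The policy $\delta$ pays a set-up cost at the start of the run. The policy $\delta'$ pays none during the run and at most one just after it. ■

Consequently, *Theorems 3.3–3.5 hold with unrestricted competitors and opponents*, provided that $j^*$, $\psi$, $g$ and the good policies are those of the truncated model. In that model (9) holds for large $R$, since two trajectories of $f$ merge at the first demand of at least $\bar y$. From now on we work in the truncated model.

**Example A** (*no set-up cost*). Let $\kappa=0$ and $b>0$. Put $H_b(y):=H(y)+bE\min(y,w_0)$, and let $y^*$ minimize $H_b$. Take $h(x):=b(\bar y-x)$, and let $f$ be the base-stock policy with level $y^*$. Direct computation gives $j^*=H_b(y^*)$ and, with $y=x+a$,

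$$\Phi=H_b(y)-H_b(y^*),\qquad\sigma^2=b^2\operatorname{Var}[\min(y,w_0)-\min(y',w_0)].$$

Under $f$ we have $\Phi=0$ after the first demand of at least $\bar y$, so (5) holds for large $R$.

**Theorem 4.3.** *Let Assumption* 4.1 *hold. Suppose that $y^*$ is the only minimizer of $H_b$, that $P[w_0\le y^*]>0$, and that $H_b(y)-H_b(y^*)\asymp|y-y^*|^r$ near $y^*$.*

(a) *If $r\le2$, the model is rigid.*

(b) *If $r>2$, then $g(n)\asymp n^{\theta}(\log\log n)^{1-\theta}$ for large $n$, where $\theta=(r-2)/(2r-2)$.*

*Proof.* Put $d:=\max(|y-y^*|,|y'-y^*|)$. Then $\sigma^2\le Bd^2$ and $\Phi(z)+\Phi(z')\ge d^r/B$. Therefore

$$\psi(\beta)\le\max_{0\le d\le\bar y}\,(B\beta d^2-d^r/B).$$

If $r\le2$, this vanishes for small $\beta$. If $r>2$, it is at most $B\beta^{r/(r-2)}$.

For the converse, run the base-stock levels $y^*$ and $y^*+d$ from an empty inventory. Their sales differ by $0$ when $w_t\le y^*$ and by $d$ when $w_t\ge\bar y$, so $\sigma^2\ge d^2/B$. Letting $\tau\to\infty$ in (7) gives $\psi(\beta)\ge\beta d^2/B-Bd^r$. Hence $\psi(\beta)\asymp\beta^{r/(r-2)}$ for small $\beta$, and (8) gives (b). ■

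For demands with finite mean, the choice $H(y)=|y-y^*|^r+bE(w_0-y)^+$ shows that every exponent $\theta\in(0,1/2)$ occurs.

**Example B** (*set-up cost*). Let $b=0$ and $\kappa>0$. Suppose that the demand has a bounded density $\varphi$ which is bounded away from zero on bounded subsets of $[0,\infty)$.

We construct $h$ by an optimal stopping equation, following the idea of Zheng (1991). For $\min H<j<H(0)$, let $s>0$ be the smaller root of $H(y)=j$. Let $\Lambda$ be the unique continuous solution of the Volterra equation

$$\Lambda(y)=H(y)-j+\int_0^yh(y-w)\varphi(w)\,dw,\qquad h:=\min(\Lambda,0). \tag{10}$$

On $[0,s]$ we have $\Lambda=H-j$ and $h=0$, so the integral equals $Eh((y-w_0)^+)$. Gronwall's inequality, applied to the increments of $h$, shows that $h$ is Lipschitz on bounded intervals.

If $y$ minimizes $\Lambda$ over a long interval $[0,y_1]$, then (10) gives $\Lambda(y)\ge H(y)-j+\Lambda(y)$, that is, $H(y)\le j$. Hence $\Lambda$ attains a negative global minimum at a point $S>s$ with $H(S)\le j$. Since $\Lambda\le H-j$, convexity of $H$ yields

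$$\Lambda(x)\ge(s-x)/B\ \text{ on }[0,s],\qquad\Lambda(x)\le-(x-s)/B\ \text{ on }[s,S]. \tag{11}$$

**Assumption 4.4.** The demand has a density as above, and $\kappa=-\Lambda(S)$ for some $j\in(\min H,H(0))$.

The minimum of $\Lambda$ is continuous in $j$ and tends to $0$ as $j\downarrow\min H$. So if $H(0)>\min H$, the condition on $\kappa$ holds throughout an interval $(0,\kappa_0)$.

With the constant $j$ in (4), we obtain

$$\Phi(x,0)=\Lambda(x)^+,\qquad\Phi(x,a)=\Lambda(x+a)-\Lambda(S)+\Lambda(x)^-\quad(a>0). \tag{12}$$

Thus $\Phi\ge0$. Let $f$ be the $(s,S)$ policy, which orders up to $S$ when $x\le s$. It has $\Phi=0$ on $[0,S]$, a set that it enters in bounded mean time and never leaves. Hence $j=j^*$, and (5) holds for large $R$. Adding a constant makes $h$ nonnegative without changing $\Phi$ or $\xi$.

We call $S$ *nondegenerate* if it is the only minimizer of $\Lambda$ and $\Lambda(y)-\Lambda(S)\ge(y-S)^2/B$ near $S$.

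**Theorem 4.5.** *Let $b=0$ and let Assumptions* 4.1 *and* 4.4 *hold.*

(a) *The model is not rigid, and $g(n)\ge B^{-1}n^{1/3}(\log\log n)^{2/3}$ for large $n$.*

(b) *If $S$ is nondegenerate, then for large $n$ and for $2\le N\le e^{n/B}$,*

$$g(n)\asymp n^{1/3}(\log\log n)^{2/3},\qquad\Gamma(n,N)\asymp n^{1/3}(\log N)^{2/3}.$$

(c) *$S$ is nondegenerate if the demand is exponential and $H$ is twice continuously differentiable with $H''>0$.*

*Proof.* (a) For small $d>0$, run the $(s,S)$ and $(s-d,S)$ policies from an empty inventory. The second has $\Phi\ne0$ only when its state lies in $(s-d,s]$. In each period this has probability at most $Bd$, and then $\Phi\le Bd$.

Suppose that $w_{t-2}\ge\bar y$ and $S-w_{t-1}\in(s-d,s]$, an event of probability at least $d/B$. Then $y_t=S$ and $y'_t\le s$, so $\sigma^2=\operatorname{Var}h((S-w_0)^+)$, a positive constant. Letting $\tau\to\infty$ in (7) gives $\psi(\beta)\ge\beta d/B-Bd^2$. Hence $\psi(\beta)\ge\beta^2/B$ for small $\beta$, and (8) gives (a).

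(b) By (8) and Theorem 3.5, it suffices to show that $\psi(\beta)\le B\beta^2$ for small $\beta$. Let $y_f(x):=x+f(x)$, and let $e(x,a):=|a-f(x)|$ be the deviation from $f$. We claim that for $0<d<s$,

$$e(x,a)\le B\big[d+\Phi(x,a)/d+\mathbf I\{|x-s|\le d\}\big]. \tag{13}$$

Indeed, suppose that $|x-s|>d$ and $e>0$. If $x<s$ and $a=0$, or if $s<x\le S$, then $\Phi\ge d/B$ by (11) and (12). In the remaining cases $a>0$ and $e\le|x+a-S|$. Nondegeneracy then gives $\Phi\ge e^2/B$, and we use $e\le d+e^2/d$.

Next we bound the lasting effect of a deviation. Consider two systems that start from post-order levels $y,y'$ and use $f$ afterwards, and put $\Delta(y,y'):=E\sum_{t\ge0}|y_t-y'_t|$. This function satisfies the triangle inequality and is at most $\bar y/p$. Let $\Delta_r$ be its supremum over $|y-y'|=r$. In the next period there are three possibilities:

- both systems order and merge, which has probability at least $p$;
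- neither orders, and the gap remains $r$;
- exactly one orders, which has probability at most $r\sup\varphi$.

Thus $\Delta_r\le r+(1-p)\Delta_r+Br$, and so $\Delta(y,y')\le B|y-y'|$.

Now take any duel and put $u_t:=\Delta(y_f(x_t),y_f(x'_t))$. Then

$$|y_t-y'_t|+E[u_{t+1}\mid\mathcal F_t]=\Delta(y_t,y'_t)\le u_t+B[e(z_t)+e(z'_t)].$$

Since $h$ is bounded and Lipschitz, $\sigma^2(z_t,z'_t)\le B|y_t-y'_t|$. Moreover, $P[|x_{t+1}-s|\le d\mid\mathcal F_t]\le Bd$, and likewise for $x'_{t+1}$. Summing over $t<\tau$ and using (13), we obtain

$$EV\le B\,(1+d\,E\tau+EL/d).$$

With this constant $B$, take $d=B\beta$. Then $E[\beta V-L-B^2\beta^2\tau]\le B\beta\le4R$ for small $\beta$, as required.

(c) Let $\lambda$ be the rate of the demand, and let $I\le0$ be the integral in (10). Then $I'=\lambda(h-I)$, so

$$\Lambda'=H'+\lambda\min(-I,H-j).$$

On the interval $\{H\le j\}$ this equals $H'+\lambda(H-j)$. That expression is negative up to the minimizer of $H$, and beyond it has derivative $H''+\lambda H'>0$. To the right of the interval, $\Lambda'\ge H'>0$. Hence the minimum of $\Lambda$ is unique and $\Lambda''(S)>0$. ■

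**Example C** (*sharpness of the constants*). Take a single state, $\mathbf A=[0,1]$, fair signs $w_t=\pm1$ and $c=1+aw$. Then $\Phi=0$, every policy is good, and $\sigma^2=(a-a')^2$. Hence $\psi(\beta)=\beta$ and $g(n)\sim\sqrt{2n\log\log n}$.

For $\pi\equiv0$ and $\delta\equiv1$, the classical law of the iterated logarithm gives equality in Theorem 3.3(a). For $\pi\equiv1/2$ and any $\delta$, the lead is a martingale with increments bounded by $1/2$. Its upper limit on the scale $g$ is therefore at most $1/2$, which gives equality in Theorem 3.3(b).

## 5. Proof of the upper bounds

We begin with a discrete form of Khas'minskii's lemma.

**Lemma 5.1.** *Let $d_t\in[0,d]$ be $\mathcal F_{t+1}$-measurable, with $E[\sum_{i\ge t}d_i\mid\mathcal F_t]\le r$ for every $t$. Then $E\exp(\lambda\sum_td_t)\le2$ for some $\lambda>0$ depending only on $d$ and $r$.*

*Proof.* When the partial sum first exceeds a level $u\ge0$, it is at most $u+d$. The remainder then exceeds $2r$ with conditional probability at most $1/2$. So $P[\sum d_t>u+d+2r]\le\frac12P[\sum d_t>u]$, which gives a uniform exponential tail. ■

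By the restart principle, the lemma applies to the imitation loss, to the sum in (9), and to $L_\infty(f)$.

The next lemma turns the bound (7) on expectations into a pathwise bound. For two trajectories, put

$$Z(\beta):=\sup_{n\ge0}\big[W_n-L_n(z)-L_n(z')-n\psi(\beta)\big].$$

**Lemma 5.2.** *For each $\varepsilon\in(0,1]$ there are $\beta_\varepsilon\in(0,1]$ and $B_\varepsilon<\infty$ such that, for any two trajectories, any $\beta\in(0,\beta_\varepsilon]$ and any $r\ge0$,*

$$P\Big[Z(\beta)>\frac{(1+\varepsilon)r}{2\beta}\Big]\le B_\varepsilon e^{-r}.$$

*Proof.* Choose $q\in(0,1)$ with $q^{-2}<1+\varepsilon$. Write $\sigma_t^2:=\sigma^2(z_t,z'_t)$ and $\phi_t:=\Phi(z_t)+\Phi(z'_t)+\psi(\beta)\ge0$. Then $Z(\beta)\le Z_1+Z_2$, where

$$Z_1:=\sup_n[W_n-q\beta V_n],\qquad Z_2:=\sup_n\sum_{t<n}(q\beta\sigma_t^2-\phi_t).$$

Put $\theta:=2q^2\beta$. The increments of $W_n$ are bounded, so for small $\beta$,

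$$E\big[e^{\theta(W_{t+1}-W_t)}\mid\mathcal F_t\big]\le e^{\theta^2\sigma_t^2/(2q)}=e^{\theta q\beta\sigma_t^2}.$$

The maximal inequality for nonnegative supermartingales gives $P[Z_1>r/\theta]\le e^{-r}$.

To bound $Z_2$, fix a horizon $m$ and define

$$u_m:=0,\qquad u_t:=\big(\beta\sigma_t^2-\phi_t+E[u_{t+1}\mid\mathcal F_t]\big)^+\quad(t<m).$$

Thus $u_t$ is the value of optimally stopping the sums of $\beta\sigma_i^2-\phi_i$ from time $t$ on. By (7) and the restart principle, $0\le u_t\le4R$. Define $\omega>0$ by $\omega/(\omega+4R)=q$. Using $1-x\le e^{-x}$, we get

$$\omega+E[u_{t+1}\mid\mathcal F_t]\le\omega+u_t-\beta\sigma_t^2+\phi_t\le(\omega+u_t)\exp\Big(-\frac{q\beta\sigma_t^2-\phi_t}{\omega}\Big).$$

Hence $(\omega+u_n)\exp\{\omega^{-1}\sum_{t<n}(q\beta\sigma_t^2-\phi_t)\}$, $n\le m$, is a supermartingale starting from at most $\omega/q$. Applying the maximal inequality and letting $m\to\infty$ gives $P[Z_2>\omega r]\le q^{-1}e^{-r}$.

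Finally, $1/\theta+\omega\le(1+\varepsilon)/(2\beta)$ for small $\beta$. ■

For two policies, take $z=\pi$ and $z'=\delta$. By (6), for all $n$ and $\beta$,

$$D_n(\pi,\delta)\le n\psi(\beta)+Z(\beta)+2L_\infty(\pi)+R. \tag{14}$$

*Proof of Theorem 3.3(a).* Fix $\varepsilon\in(0,1]$ and put $b_k:=(1+\varepsilon)^{-k}$. Apply Lemma 5.2 with $r=(1+\varepsilon)\log k$. By the Borel–Cantelli Lemma, almost surely

$$Z(b_k)\le(1+\varepsilon)^2\frac{\log k}{2b_k}\qquad\text{for all large }k.$$

If $b_k\le\beta<b_{k-1}$, then $\psi(b_k)\le\psi(\beta)$, $1/b_k\le(1+\varepsilon)/\beta$ and $\log k\sim\log\log(1/\beta)$. So by (14) there is a random $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all $n$,

$$D_n(\pi,\delta)\le(1+\varepsilon)^4\Big[n\psi(\beta)+\frac{\log\log(1/\beta)}{2\beta}\Big]+2L_\infty(\pi)+R.$$

Since $\psi(\beta_0)>0$ and $g(n)=o(n)$, the infimum in (8) may be restricted to $\beta\le\beta_0$ for large $n$. As $L_\infty(\pi)<\infty$ and $g(n)\to\infty$, the upper limit is at most $(1+\varepsilon)^4$. Let $\varepsilon\to0$. ■

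*Proof of Theorem 3.4(a).* Choose $\beta\in(0,\beta_1]$ with $\psi(\beta)=0$ and apply (14). Both $Z(\beta)$ and $L_\infty(f)$ have exponential tails, uniformly in $\delta$, by Lemmas 5.2 and 5.1. ■

*Proof of the upper bound in Theorem 3.5.* Let $Z_i(\beta)$ correspond to the pair $(f,\delta_i)$. For $\beta\le\beta_1$, Lemma 5.2 and a union bound give $E\max_iZ_i(\beta)\le B\beta^{-1}\log N$. Since $EJ_n(f)\ge nj^*-R$, inequality (14) yields

$$\Gamma(n,N)\le n\psi(\beta)+B\beta^{-1}\log N+6R.$$

For arbitrary $\beta\le1$, use this with $\beta_1\beta$ in place of $\beta$. ■

## 6. Proof of the lower bounds

The competitor will simulate many duels and follow one side of each. We first show that the duels can be taken short.

**Lemma 6.1.** *Let $0<\beta\le1$, $\psi:=\psi(\beta)>0$ and $0<\varepsilon\le1/8$. There is a duel such that*

$$\beta V+L+\psi\tau\le B/\varepsilon\qquad\text{and}\qquad E[L+\psi\tau+4R]\le(1+4\varepsilon)\beta EV. \tag{15}$$

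*Proof.* By minimality of $\psi$, some duel satisfies $E[\beta V-L-(1-\varepsilon)\psi\tau]\ge4R$. Give period $t$ the weight $\beta\sigma^2(z_t,z'_t)+\Phi(z_t)+\Phi(z'_t)+\psi$, which is at most $B$. Cut $[0,\tau)$ into consecutive pieces, closing a piece when its weight reaches $4R/\varepsilon$ or when time $\tau$ is reached.

Each piece has weight at most $B/\varepsilon$, and the number $m$ of pieces satisfies $4Rm\le4R+\varepsilon(\beta V+L+\psi\tau)$. Therefore

$$E\big[(1+\varepsilon)\beta V-(1-\varepsilon)L-(1-2\varepsilon)\psi\tau-4Rm\big]\ge0.$$

The expression in brackets is additive over the pieces. So for some $i$, the $i$th piece exists with positive probability and has nonnegative expected contribution. By the restart principle, this piece, conditioned on its existence, is a duel. It satisfies

$$(1-2\varepsilon)E[L+\psi\tau+4R]\le(1+\varepsilon)\beta EV,$$

and $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$. ■

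For this duel put $Y:=W+L_\tau(z)-L_\tau(z')$. By (15) and Burkholder's inequality [Hall and Heyde (1980), Theorem 2.11],

$$EW^2=EV\ge2R/\beta,\qquad EW^4\le B(\varepsilon\beta)^{-2},\qquad|Y-W|\le L\le B/\varepsilon. \tag{16}$$

**Remark 6.2** (*chaining duels*). Given a list of duels, simulate them one after another on the actual disturbances, each with a fresh seed and its own initial states. Let $I_i$ be the time interval occupied by the $i$th duel. The vectors $(\tau_i,W_i,L_i,Y_i)$ belonging to different duels are independent. Let $\bar M_i$ be the value of $\frac12[M_\tau(z)+M_\tau(z')]$ in the $i$th duel.

Given signs $\chi_i=\pm1$, let $\delta^\chi$ be the policy that, during $I_i$, follows the first trajectory if $\chi_i=-1$ and the second if $\chi_i=1$. Let $\rho_i$ be its imitation loss on $I_i$. By (6), the cost of $\delta^\chi$ on $I_i$ is at most

$$j^*\tau_i+\bar M_i+\tfrac12(L_i+4R)-\tfrac12\chi_iY_i+(\rho_i-R). \tag{17}$$

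By (2) and Lemma 5.1, there is a fixed $\lambda>0$ such that, conditionally on the past at the start of $I_i$,

$$E\rho_i\le R\qquad\text{and}\qquad Ee^{\lambda\rho_i}\le2. \tag{18}$$

*Proof of Theorem 3.3(b).* For $k\ge8$ put $\beta_k:=1/k!$ and $\gamma_k:=k!\log k$. Take the duel of Lemma 6.1 with $\beta=\beta_k$ and $\varepsilon=1/k$. Let *stage $k$* consist of $N_k:=\lceil\gamma_k/(2\beta_kEV)\rceil$ copies of it. By (15) and (16),

$$N_k\le B\gamma_k,\qquad N_k\beta_kEV=\tfrac12\gamma_k+O(k),\qquad\sum_{j<k}\gamma_j=O(\gamma_k/k). \tag{19}$$

Chain the stages $8,9,\ldots$, and let $\delta^\circ:=\delta^\chi$ with independent fair signs. Let $T_k$ be the end of stage $k$, a bounded stopping time. We write $\sum_{(k)}$ for a sum over the duels of stage $k$, and $\sum_{(\le k)}$ for a sum over all stages up to $k$.

STEP 1: *the simulated duels.* We claim that almost surely, as $k\to\infty$,

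$$\psi(\beta_k)T_k+\sum_{(\le k)}(L_i+4R)\le\big(\tfrac12+o(1)\big)\gamma_k, \tag{20}$$

$$\sum_{(k)}Y_i^2\sim\frac{\gamma_k}{2\beta_k},\qquad\sum_{(k)}Y_i^4=O(k^5\beta_k^{-3}), \tag{21}$$

$$\sum_{(\le k)}(\rho_i-R)\le o(\gamma_k),\qquad\sum_{(\le k-1)}\chi_iY_i=o(\gamma_k). \tag{22}$$

By (15) and (19), the sum $\sum_{(k)}(L_i+\psi(\beta_k)\tau_i+4R)$ has mean at most $(\frac12+o(1))\gamma_k$ and variance at most $Bk^2\gamma_k$. By Chebyshev's inequality and the Borel–Cantelli Lemma, it eventually exceeds its mean by at most $\gamma_k/k$. Since $\psi(\beta_k)\le\psi(\beta_j)$ for $j<k$, the earlier stages add $O(\gamma_k/k)$. This proves (20). It also shows that the left side of (20) has mean at most $B\gamma_k$.

By (16), in stage $k$ we have $EY^2\sim EV$ and $N_kEY^4\le Bk^2\beta_k^{-3}\log k$. So $\sum_{(k)}Y_i^2$ deviates from its mean by a fraction $1/k$ with probability at most $Bk^4\beta_k$. Likewise, $\sum_{(k)}Y_i^4$ exceeds $k^5\beta_k^{-3}$ with probability at most $Bk^{-3}\log k$. Both bounds are summable, which proves (21).

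By (18), the first sum in (22) is dominated by a martingale with second moment at most $B\gamma_k$. The second sum has second moment at most $B\gamma_{k-1}^2\le B\gamma_k^2/k^2$. After division by $\gamma_k^2$, both moments are summable. This proves (22).

STEP 2: *the opponent is usually not lucky.* Fix $\eta\in(0,1/6)$ and put

$$E_k:=\Big\{\sum_{(\le k)}\bar M_i-M_{T_k}(\pi)-L_{T_k}(\pi)\le\eta\gamma_k\Big\}.$$

We show that $P(E_k)\to1$. Let $z$ be the concatenation of the first trajectories of the duels, and consider the martingale $X_n:=M_n(z)-M_n(\pi)$. For $r\ge\gamma_k$, let $\nu$ be the first $n$ with $L_{n+1}(\pi)>r$, or $T_k$ if that is smaller. This is a stopping time, and $L_\nu(\pi)\le r$.

On each nonempty interval $I_i\cap[0,\nu)$, the processes $z$ and $\pi$ form a duel. Applying (7) to each interval and summing, we get

$$\beta_kEX_\nu^2\le r+E\Big[\psi(\beta_k)T_k+\sum_{(\le k)}(L_i+4R)\Big]\le Br.$$

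Hence

$$P\big[L_{T_k}(\pi)\le r,\ X_{T_k}>\eta r\big]\le\frac{B}{\eta^2\beta_kr}.$$

Sum this over $r=2^m\gamma_k$, $m\ge0$. Outside an event of probability at most $B/(\eta^2\log k)$, we obtain

$$X_{T_k}\le\eta\max\{\gamma_k,2L_{T_k}(\pi)\}\le\eta\gamma_k+L_{T_k}(\pi).$$

The same holds for the second trajectories. Averaging the two bounds gives $P(E_k)\to1$.

It follows that $(\log m)^{-1}\sum_{k\le m}k^{-1}\mathbf I(E_k^c)\to0$ in mean, and so almost surely along a subsequence. Therefore

$$\sum_kk^{-1}\mathbf I(E_k)=\infty\qquad\text{almost surely.} \tag{23}$$

STEP 3: *the signs are sometimes lucky.* Let $\mathcal G$ be generated by the disturbances, the seeds of the duels and the seed of $\pi$. The $Y_i$ and the $E_k$ are $\mathcal G$-measurable, and the signs are independent of $\mathcal G$. Given $\mathcal G$, the events

$$E'_k:=\Big\{\sum_{(k)}\chi_iY_i\ge(1-\eta)\gamma_k\Big\}$$

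are independent. By (21), the threshold in $E'_k$ is $(1-\eta+o(1))\sqrt{2\log k}$ conditional standard deviations. By the Berry–Esseen theorem, the error of the normal approximation is at most a constant times

$$\frac{\sum_{(k)}|Y_i|^3}{(\sum_{(k)}Y_i^2)^{3/2}}\le\frac{(\sum_{(k)}Y_i^4)^{1/2}}{\sum_{(k)}Y_i^2}=O\big(k^{5/2}\beta_k^{1/2}\big).$$

Thus, almost surely, $P(E'_k\mid\mathcal G)=k^{-(1-\eta)^2+o(1)}\ge1/k$ for large $k$. By (23) and the second Borel–Cantelli Lemma, $E_k\cap E'_k$ occurs for infinitely many $k$.

For such $k$, combine (6) for $\pi$ with (17), (20) and (22). This gives

$$D_{T_k}(\pi,\delta^\circ)\ge-\eta\gamma_k+\tfrac12\psi(\beta_k)T_k-\tfrac14\gamma_k+\tfrac12(1-\eta)\gamma_k-o(\gamma_k).$$

Since $\log\log(1/\beta_k)\sim\log k$, definition (8) gives $g(T_k)\le\psi(\beta_k)T_k+(\frac12+o(1))\gamma_k$. Hence

$$D_{T_k}(\pi,\delta^\circ)\ge\tfrac12\big(1-6\eta-o(1)\big)\,g(T_k).$$

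The policy $\delta^\circ$ does not depend on $\eta$, so we may let $\eta\to0$. ■

This proof makes no use of the initial states of $\pi$ and $\delta^\circ$, which may be different and random.

*Proof of Theorem 3.3(c).* The class of duels whose first trajectory is generated by $f$ is preserved by restarts. So Lemma 5.2 (for $z$ generated by $f$) and Lemma 6.1 hold with $\psi_f$ in place of $\psi$. If $\psi_f$ vanished at some $\beta>0$, then (14) would make $D_n(f,\delta^\circ)$ almost surely bounded above, contradicting (b). Hence $\psi_f>0$ on $(0,\infty)$, and the proof of (a) gives the upper bound.

For the lower bound, build the stages with $\psi_f$ and let $\delta$ always follow the second trajectory. Let $\rho'_i$ be the sum over $I_i$ of the absolute cost differences between the actual and the simulated trajectory of $f$. By (9), it also satisfies (18). By (6),

$$D_{T_k}(f,\delta)\ge\sum_{(\le k)}W_i-\sum_{(\le k)}(L_i+4R)-\sum_{(\le k)}(\rho_i+\rho'_i-2R).$$

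As in (22), the last sum is at most $o(\gamma_k)$, and $\sum_{(\le k-1)}W_i=o(\gamma_k)$.

The $W_i$ are independent and centered, and $\sum_{(k)}W_i$ has variance asymptotic to $\gamma_k/(2\beta_k)$. By (16) and the Berry–Esseen theorem, this sum exceeds $(1-\eta)\gamma_k$ with probability at least $1/k$ for large $k$. Hence it does so infinitely often. For those $k$, (20) gives

$$D_{T_k}(f,\delta)\ge\psi_f(\beta_k)T_k+\big(\tfrac12-\eta-o(1)\big)\gamma_k\ge\big(1-2\eta-o(1)\big)g_f(T_k).$$

Let $\eta\to0$. By Fubini's theorem, the seed of $\delta$ can then be fixed at a suitable value. ■

*Proof of Theorem 3.4(b).* The policy $\delta$ alternates between two phases.

In the first phase it plays a fresh copy of $\delta^\circ$ from its current state until its lead over $\pi$ is at least $\ell+2R$. This takes an almost surely finite time, by the restart principle, Theorem 3.3(b) and the fact that $g(n)\to\infty$.

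In the second phase it follows $\pi$ until the lead falls below $\ell$. By (2) and Markov's inequality, this phase lasts forever with conditional probability at least $1/2$.

Thus, almost surely, some second phase never ends. If $\pi$ is nonrandomized, Fubini's theorem again allows us to fix the seed. ■

*Proof of the lower bound in Theorem 3.5.* Put $m:=\lfloor\log_2N\rfloor$, and let $\eta\in(0,1)$ be a small constant, chosen below. By (5), $\Gamma(n,N)\ge-R$. If $n\eta\psi(\eta)\le m$, then $g(n,N)\le3\eta^{-1}\log N$, and the assertion follows.

Otherwise there is $\beta<\eta$ with $n\beta\psi(\beta)=m$, and then $g(n,N)\le3m/\beta$. Put $q:=\lfloor\eta/\beta\rfloor\ge\eta/(2\beta)$. Chain $m$ groups, each made of $q$ copies of the duel of Lemma 6.1 with $\varepsilon=1/8$. By (15), the total duration is at most $Bmq/\psi(\beta)\le B\eta n$, which is at most $n$ for small $\eta$.

For each $\chi\in\{-1,1\}^m$, let $\delta^\chi$ use the sign $\chi_j$ throughout group $j$. After the last group, all these policies follow one common simulated trajectory of $f$. This defines $2^m\le N$ policies.

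Let $\rho(\chi)$ be the total imitation loss of $\delta^\chi$. By (18), $Ee^{\lambda\rho(\chi)}\le2^{mq+1}$. Jensen's inequality then gives

$$E\max_\chi\rho(\chi)\le\lambda^{-1}\log\big(2^m\,2^{mq+1}\big)\le Bmq.$$

Let $X_j$ and $X'_j$ be the sums of the $Y_i$ and of the $W_i$, respectively, over group $j$. By (16) and independence,

$$E(X'_j)^2\ge2Rq/\beta,\qquad E(X'_j)^4\le B(q/\beta)^2,\qquad|X_j-X'_j|\le Bq.$$

By Hölder's inequality, $E|X'_j|\ge[E(X'_j)^2]^{3/2}/[E(X'_j)^4]^{1/2}$. Hence $E|X_j|\ge B^{-1}\sqrt{q/\beta}-Bq$.

The bound (17) holds on every path for every $\chi$. So we may take $\chi_j$ to be the sign of $X_j$ and then take expectations. Using $E\bar M_i=0$, and (5) for the final stretch, we obtain

$$\Gamma(n,N)\ge m\big(B^{-1}\sqrt{q/\beta}-Bq\big)-R\ge\frac m\beta\big(B^{-1}\sqrt{\eta/2}-B\eta\big)-R.$$

The constants $B$ here do not depend on $\eta$. Fixing $\eta$ small enough that the last bracket is positive proves the lower bound.

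Finally, $g(n,2)$ is bounded if the model is rigid and tends to infinity otherwise. This proves the last assertion of the theorem. ■

## References

A. V. Asriev and V. I. Rotar (1990), *On asymptotic optimality in probability and almost surely in dynamic control*, Stochastics Stochastics Rep. 33, 1–16.

T. A. Belkina, Yu. M. Kabanov and E. L. Presman (2003), *On a stochastic optimality of the feedback control in the LQG-problem*, Teor. Veroyatnost. i Primenen. 48, 661–675.

T. A. Belkina and V. I. Rotar (2005), *On optimality in probability and almost surely for processes with a communication property. I. The discrete time case*, Teor. Veroyatnost. i Primenen. 50, 3–26.

R. M. Bell and T. M. Cover (1980), *Competitive optimality of logarithmic investment*, Math. Oper. Res. 5, 161–166.

E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk (2012), *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res. 37, 591–607.

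D. A. Freedman (1975), *On tail probabilities for martingales*, Ann. Probab. 3, 100–118.

P. Hall and C. C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

J. Kim and D. Pollard (1990), *Cube root asymptotics*, Ann. Statist. 18, 191–219.

J. B. Lasserre (1999), *Sample-path average optimality for Markov control processes*, IEEE Trans. Automat. Control 44, 1966–1971.

P. Mandl (1974), *Estimation and control in Markov chains*, Adv. Appl. Probab. 6, 40–60.

P. Massart and É. Nédélec (2006), *Risk bounds for statistical learning*, Ann. Statist. 34, 2326–2366.

E. L. Presman (1997), *Optimality almost surely and in probability for a stochastic linearly quadratic regulator*, Teor. Veroyatnost. i Primenen. 42, 627–632.

B. Sayedana, P. E. Caines and A. Mahajan (2024), *Concentration of cumulative reward in Markov decision processes*, arXiv:2411.18551.

O. Vega-Amaya (1999), *Sample path average optimality of Markov control processes with strictly unbounded cost*, Appl. Math. (Warsaw) 26, 363–381.

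Y. Xu (2026), *Online control via counterfactual tracking*, arXiv:2607.13029.

H. Yu (2020), *On the minimum pair approach for average cost Markov decision processes with countable discrete action spaces and strictly unbounded costs*, SIAM J. Control Optim. 58, 660–685.

Y.-S. Zheng (1991), *A simple proof for optimality of $(s,S)$ policies in infinite-horizon inventory systems*, J. Appl. Probab. 28, 802–810.
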